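# Minimal Trajectory Lengths for Learning Controlled Predictive Linear-Gaussian Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how short the training trajectories of a controlled predictive linear-Gaussian model (cPLG) can be. The model has scalar observations, $l$ action coordinates and known dimension $n\ge2$. The learner sees arbitrarily many independent trajectories from a common initial distribution. The existing guarantee asks for length $(l+2)n$.

We show that the least length that identifies almost every model is $n+2$ for unrestricted policies and $(l+1)n$ for a fixed action sequence. Our main result concerns time-varying affine feedback policies that draw $d\le l$ Gaussian random numbers per trajectory. When $n\ge(l+1)(l+4)/2$, the least length for almost every model is exactly $n+l+2-d$. For deterministic affine feedback we determine it within three steps for all $n$ and $l$. Identifying every model takes exactly $2n+1$ steps for unrestricted policies and $2(l+1)n$ for a fixed sequence. We give estimators that are consistent for almost every model at the shorter lengths.

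## 1. Introduction

Rudary and Singh (2006), extending Rudary et al. (2005), introduced the cPLG and showed that it can represent any linear dynamical system (LDS) with scalar observations. Their Consistent Estimation algorithm (CE) learns a cPLG from many trajectories. Its guarantee requires a rank condition and trajectories of length $(l+2)n$.

Related methods also use long experiments. The subspace method of Xin et al. (2022) for uncontrolled systems splits each trajectory into two parts, each longer than $n$. Partial realization from the impulse response (Tether, 1970) generically needs $n+\lceil n/l\rceil$ response coefficients. For a single noise-free trajectory, Camlibel et al. (2024) find the shortest informative experiment. With scalar observations, known dimension and direct feedthrough, it has length $(l+2)n+l$.

We ask how short the trajectories can be for *any* estimator, given the dimension $n\ge2$ and unlimited resets. The least lengths are as follows.

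| Policy class | Almost every model | Every model |
|---|---|---|
| Unrestricted | $n+2$ | $2n+1$ |
| Affine feedback with $d\le l$ random numbers, for $n\ge(l+1)(l+4)/2$ | $n+l+2-d$ | not determined in general |
| Deterministic affine feedback, all $n$ and $l$ | $\sqrt{n^2+2nl}+O(1)$ | not determined |
| One fixed action sequence | $(l+1)n$ | $2(l+1)n$ |

For almost every model, then, the product $(l+2)n$ can be replaced by the sum $(l+2)+n$ with no exploration noise. In the range of the second row no deterministic affine policy does better, and each random number saves exactly one step.

The savings come from the covariance of the observations, which CE does not use when it estimates the dynamics. After a reset this covariance is usually not stationary, and its transient supplies about $n$ equations per timestep.

We build on three known ideas:

- The displacement operator that exposes the transient comes from fast filtering (Morf et al., 1974; Kailath et al., 1979).
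- Time-invariant noise moments are a standard source of extra equations in short panels (Ahn & Schmidt, 1995).
- Switching among feedback laws can replace external excitation in long experiments (Söderström et al., 1976).

Our contribution is the finite lengths and their matching lower bounds.

## 2. The cPLG and Its Covariance

A cPLG has parameters $\theta=(\mu_0,\Sigma_0,g,\Gamma,C,\sigma^2)\in\mathbb R^p$, where
$$p=\tfrac12n(n+1)+(l+3)n+1.$$
It is convenient to collect $g$ and $\Gamma$ into power series. For $j=1,\dots,l$, put
$$a(z)=1-\sum_{i=1}^n g_{n+1-i}z^i,\qquad b^j(z)=\sum_{i=1}^n(\Gamma_{n-i})_j\,z^i,\qquad h^j=b^j/a.$$
Subscripts denote coefficients, so $h_i=(h_i^1,\dots,h_i^l)$ is the vector $L_i$ of Rudary and Singh. The observations are
$$y_t=Y^0_t+\sum_{j=1}^l\sum_{i=1}^{t-1}h^j_i\,u^j_{t-i}.\tag{1}$$
The action $u_t$ is chosen before $y_t$ is seen.

The process $Y^0$ is what would be observed under zero actions. It is Gaussian, and its first $n$ values have distribution $\mathcal N(\mu_0,\Sigma_0)$. For $t>n$, the noise $\eta_t=\sum_{i=0}^na_iY^0_{t-i}$ has mean zero and variance $\sigma^2$. It has covariance $C$ with the preceding $n$ values of $Y^0$ and is uncorrelated with earlier ones.

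These rules define the mean sequence $m$ and the covariance matrix $\Omega$ of $Y^0$ for every $\theta\in\mathbb R^p$, and each entry is polynomial in $\theta$. We write $\Omega_N$ for the leading $N\times N$ block. A model is *valid* if every $\Omega_N$ is positive definite. Two parameter vectors are *equivalent* if they have the same $m$, $\Omega$ and $h$.

**Definition 1.** *A policy identifies a valid model $\theta$ in $N$ steps if every valid $n$-dimensional model that gives the same distribution to $u_1,y_1,\dots,u_N,y_N$ is equivalent to $\theta$.*

When identification fails, two different systems generate identically distributed datasets, so no estimator is consistent for both.

**Displacement** Let $S$ be the shift matrix, with $Se_t=e_{t+1}$, and let $T(f)=\sum_if_iS^i$. The displacement of a matrix $X$ is $\nabla X=X-SXS^\top$. The operator $\nabla$ is invertible. It commutes with multiplication by $T(f)$ on the left and by $T(f)^\top$ on the right. Put $D=\nabla\Omega$.

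**Lemma 1.** *The matrix $T(a)DT(a)^\top$ vanishes outside its leading $(n+1)\times(n+1)$ block $P$. Consequently, padding $P$ with zeros,*
$$\Omega=T(a)^{-1}V(P)\,T(a)^{-\top},\qquad V(P)=\sum_{k\ge0}S^kP(S^k)^\top.\tag{2}$$
*Both $(g,\mu_0,b,P)$ and $(g,\mu_0,h_1,\dots,h_n,\Omega_{n+1})$ are coordinates on $\mathbb R^p$, related to $\theta$ by polynomial maps with polynomial inverses.*

*Call a model regular if $V(P)\succeq\epsilon I$ for some $\epsilon>0$. Regular models are valid and form a nonempty open set. Almost every valid model is regular.*

Here "almost every" refers to Lebesgue measure.

**Linear Dynamical Systems** An LDS has the form $X_{t+1}=AX_t+Bu_t+w_t$, $y_t=HX_t+v_t$. The variables $X_1,w_t,v_t$ are independent Gaussians with covariances $\Pi,Q,R$. Theorem 1 of Rudary and Singh (2006) converts it to an equivalent cPLG of the same dimension. We take $g$ from the characteristic polynomial of $A$.

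**Lemma 2.** *At almost every LDS with $\Pi,Q,R\succ0$, this conversion has a surjective differential.*

Null sets of cPLGs therefore pull back to null sets of LDSs. Moreover, near almost every LDS, all cPLGs are themselves LDSs. Our almost-everywhere lower bounds use arbitrarily close competitors, so our almost-everywhere results also hold within the LDS class. Both lemmas are proved in Appendix A.1.

## 3. Identification with Unrestricted Policies

Say that two models *agree to order $N$* if they share $m_1,\dots,m_N$, the block $\Omega_N$, and $h_1,\dots,h_{N-1}$. By (1), no policy distinguishes such models in $N$ steps.

Conversely, consider the *impulse policy*, which draws $u_1\sim\mathcal N(0,I_l)$ and then plays zero. It reveals all of these quantities. The question is when they determine the model.

For a sequence $f$, write $f[t]=(f_{t-n},\dots,f_{t-1})^\top$. The recurrence
$$f_t=g^\top f[t]\tag{3}$$
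holds for $m$ and each $h^j$ when $t\ge n+1$. By Lemma 1, it also holds for every row $D_s$ of $D$ when $t\ge n+2$.

Let $U_N\subseteq\mathbb R^n$ be the span of

- $m[t]$, for $n+1\le t\le N$;
- $h^j[t]$, for all $j$ and $n+1\le t\le N-1$;
- $D_s[t]$, for all $s$ and $n+2\le t\le N$.

Let $U_\infty=\bigcup_NU_N$. The next theorem applies the argument of partial realization theory to this enlarged family of sequences, while keeping the competing models valid.

**Theorem 3.** *Let $N\ge n+1$.*

*(a) If $U_N=U_\infty$, every $\tilde\theta\in\mathbb R^p$ that agrees with $\theta$ to order $N$ is equivalent to $\theta$. If $U_N=\mathbb R^n$, then $\tilde\theta=\theta$.*

*(b) If $\theta$ is regular and $U_N\ne U_\infty$, there are inequivalent regular models arbitrarily close to $\theta$ that agree with it to order $N$.*

*(c) For every model, $U_{2n+1}=U_\infty$.*

The proof is in Appendix A.2. To apply the theorem, define
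$$\Delta=(D_{st})_{2\le s,t\le n+1},\qquad \delta=(D_{s,n+2})_{2\le s\le n+1}.$$
Both are computed from $\Omega_{n+2}$, and (3) gives
$$\Delta g=\delta.\tag{4}$$

**Corollary 4.** *Let $n\ge2$. The impulse policy identifies every valid model with $\det\Delta\ne0$ in $n+2$ steps, and almost every valid model has $\det\Delta\ne0$. No policy identifies a regular model with $\det\Delta\ne0$ in fewer steps.*

*The least length at which one policy identifies every valid model is $2n+1$.*

*Proof.* The rows of $\Delta$ lie in $U_{n+2}$, so Theorem 3(a) applies when $\det\Delta\ne0$. This determinant is a polynomial, and it equals $1$ at $g=0$, $P=I$. The space $U_{n+1}$ is spanned by $\mu_0$ alone, so Theorem 3(b) gives the lower bound.

Parts (a) and (c) show that $2n+1$ steps always suffice. Now take the regular model in which $y_t$ is $u^1_{t-n}$ plus standard white noise. Only the windows of $h^1=z^n$ contribute to $U_N$. Hence $\dim U_{2n}=n-1$ and $\dim U_{2n+1}=n$, and part (b) applies. □

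For an LDS, the condition $\det\Delta\neq0$ has a simple meaning. The state covariances $\Pi_s=\operatorname{Var}X_s$ satisfy
$$\Pi_{s+1}-\Pi_s=A^{s-1}(\Pi_2-\Pi_1)(A^{s-1})^\top.$$
For $t\ge s$ we have $D_{t+1,s+1}=HA^{t-s}(\Pi_{s+1}-\Pi_s)H^\top$. Therefore
$$\Delta=M\,(A\Pi A^\top+Q-\Pi)\,M^\top,\tag{5}$$
where $M$ has rows $H,HA,\dots,HA^{n-1}$.

In particular, $n+2$ steps identify *every* observable LDS that has $Q,R\succ0$ and is reset to a fixed, possibly unknown, state.

## 4. Identification with Affine Policies

Training data often come from a controller that explores little or not at all. An *affine policy with $d$ random numbers* has the form
$$u_t=c_t+\sum_{s<t}F_{ts}y_s+W_t\xi,\qquad \xi\sim\mathcal N(0,I_d).$$
The coefficients are the same in every trajectory, and $\xi$ is drawn afresh for each one. Affine dependence on earlier actions can be substituted out.

When $d=0$ the policy is deterministic. This case includes every optimal controller for the quadratic-cost (PLQG) problem of Rudary and Singh, computed from any fixed design model.

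### 4.1. Feedback Policies

Under deterministic feedback, the actions are functions of the observations, and their effects are confounded with the system's own dynamics. Our main theorem says how many steps it takes to separate the two.

**Theorem 5.** *Let $n\ge2$.*

*(a) Suppose $\tfrac12N(N+3)+d(N-1)<p$. Then each affine policy with $d$ random numbers identifies only a null set of valid models in $N$ steps.*

*(b) Suppose $N\ge n+2$ and $(N-1)(N-2)\ge n(n+2l+1)$. Then almost every deterministic affine policy identifies almost every valid model in $N$ steps.*

*(c) For $0\le d\le l$, some affine policy with $d$ random numbers identifies almost every valid model in $n+l+2-d$ steps. If $n\ge(l+1)(l+4)/2$, no such policy does so in fewer steps.*

Part (a) is a dimension count. Part (b) shows that the count is nearly attained, although the equations are nonlinear and causality restricts the feedback. We first construct gains for which the closed-loop covariance leaves only isolated candidate models. We then show that the closed-loop mean excludes all the false ones. The details are in Appendix A.3.

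For $d=0$, let $N_0$ be the least positive integer with $N_0(N_0+3)\ge2p=n(n+2l+7)+2$. Then $N_0+3$ satisfies the hypotheses of (b). For all $n$ and $l$, the least length therefore lies between $N_0$ and $N_0+3$. It equals $\sqrt{n^2+2nl}+O(1)$, with an absolute constant.

For example, take one action coordinate and $n\ge5$. No fixed PLQG controller identifies more than a null set of models in $n+2$ steps. Yet there are arbitrarily small deterministic changes to its gains and offsets that identify almost every model in $n+3$ steps.

The lower bound does require an affine policy. Suppose $u_2^j=(y_1)^{j+1}$ and all other actions are zero. The conditional means of $y_3,\dots,y_{n+2}$ given $y_1$ reveal $h_1,\dots,h_n$. Subtracting the action effects then gives $\Omega_{n+2}$, and (4) applies.

### 4.2. Fixed Action Sequences

Without feedback or randomness, a length proportional to $nl$ cannot be avoided.

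**Theorem 6.** *Let $n\ge2$, and suppose all trajectories use one fixed action sequence. The least length at which some sequence identifies almost every valid model is $(l+1)n$. The least length at which some sequence identifies every valid model is $2(l+1)n$.*

Since $2(l+1)n>(l+2)n$, no estimator achieves the length of CE with a fixed sequence unless some systems are excluded. The proof is in Appendix A.4.

## 5. Parameter Estimation from Short Trajectories

We now turn the identification results into estimators that use $K$ independent trajectories.

### 5.1. Two Algorithms

**Displacement Estimation** Collect trajectories of length $n+2$ under the impulse policy, and proceed as follows.

1. Regress $(y_1,\dots,y_{n+2})$ on $(1,u_1)$. The intercepts estimate $m$, and the slopes estimate $h$.
2. Estimate $\Omega_{n+2}$ by the residual covariance, with $K-l-1$ degrees of freedom.
3. Form $\widehat D=\nabla\widehat\Omega$ and solve $\widehat\Delta\widehat g=\widehat\delta$.
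4. Convert $(\widehat g,\widehat\mu_0,\widehat h_1,\dots,\widehat h_n,\widehat\Omega_{n+1})$ to $\widehat\theta$ by Lemma 1.

**Moment Matching** For any affine policy, let $\psi(\theta)$ be the mean and covariance of a trajectory, and let $\widehat\psi$ be their sample values. Return a point of least norm in
$$\{\tilde\theta\in\mathbb R^p:\|\psi(\tilde\theta)-\widehat\psi\|\le K^{-1/4}\},$$
or zero if this set is empty. We make no claim about the running time of this procedure.

### 5.2. Convergence

**Theorem 7.** *(a) Displacement estimation is consistent at every valid model with $\det\Delta\ne0$. Moreover, let $0<\gamma<1$ and put*
$$\kappa=\|\Omega_{n+2}\|\,\|\Delta^{-1}\|,\qquad \epsilon=\frac{\sqrt{n+2}+\sqrt{2\log(2/\gamma)}}{\sqrt{K-l-1}}.$$
*If $K>l+1$ and $12\kappa\epsilon\le1$, then with probability at least $1-\gamma$,*
$$\|\widehat g-g\|\le12\kappa\epsilon\sqrt{1+\|g\|^2}.$$

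*(b) Moment matching is consistent at almost every valid model for the policies and lengths provided by Theorem 5(b), Theorem 5(c), and the first statement of Theorem 6.*

The proof is in Appendix A.5. Regular models form an open set, so at a regular model a consistent estimate is valid with probability tending to one.

The condition number $\kappa$ can be very large, but the shortest length does not force this. Let $A$ be a cyclic permutation, with $H=e_1^\top$, $Q=I$, $R=1$ and $\Pi=0$. Then (5) gives $\Delta=I$, and $\kappa\le\operatorname{tr}\Omega_{n+2}=O(n^2)$. Polynomially many trajectories of length $n+2$ then suffice to estimate $g$.

## 6. Conclusion

We have determined how far the trajectory length $(l+2)n$ can be reduced for cPLGs of known dimension $n\ge2$. For almost every model, the limit is $n+2$ with unrestricted policies and $(l+1)n$ with a fixed sequence. With affine feedback and $d\le l$ random numbers, it is $n+l+2-d$ provided $n\ge(l+1)(l+4)/2$.

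Several questions remain. When $l$ is large relative to $n$, our bounds for deterministic feedback differ by up to three steps. We have not determined the length that deterministic feedback needs to identify every model, or whether an unperturbed PLQG controller attains the bound of Theorem 5. We also lack an efficient estimator at the minimal feedback length.

## A. Appendices

### A.1. Proofs of Lemmas 1 and 2

**Lemma 1** For $t>n$, entry $(s,t)$ of $\Omega T(a)^\top$ is $\operatorname{Cov}(Y_s^0,\eta_t)$. For $s\le t$, it equals

- $\sigma^2+g^\top C$, if $s=t$;
- $C_{n+1-(t-s)}$, if $1\le t-s\le n$;
- zero, if $t-s>n$.

Its displacement $DT(a)^\top$ therefore vanishes at $(s,t)$ whenever $s\le t$ and $t\ge n+2$. Left multiplication by the lower triangular matrix $T(a)$ preserves these zeros. The product is symmetric, so it vanishes outside its leading block. Inverting $\nabla$ gives (2).

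The triple $(\Sigma_0,C,\sigma^2)$ forms the covariance matrix of $(Y^0_1,\dots,Y^0_n,\eta_{n+1})$. This matrix is related to $\Omega_{n+1}$ by a unit triangular congruence. In turn, $\Omega_{n+1}$ is related to $P$ by $\nabla$ and another such congruence. The relation between $b$ and $(h_1,\dots,h_n)$ is also unit triangular. All these maps and their inverses are polynomial in $g$.

By (2), validity depends only on $P$, and the valid $P$ form a convex set. Each coordinate meets at most $n+1$ of the shifted blocks in $V(P)$, so $\|V(P)\|\le(n+1)\|P\|$. Regularity is thus an open condition, and it clearly implies validity.

Since $V(e_1e_1^\top)=I$, regular models exist. If $P$ is interior to the valid set, then $P-\epsilon e_1e_1^\top$ is valid for some $\epsilon>0$, so $P$ is regular. The boundary of a convex set is null. □

**Lemma 2** The conversion is polynomial, so it suffices to find one point where its differential is surjective. Take $H=e_1^\top$, and let $A$ be the companion matrix $G$ of recurrence (3), with $g_1\ne0$. Then $M=I$. The coordinates $g$, $\mu_0$ and $h_1,\dots,h_n$ can be varied freely through $A$, $\mathrm EX_1$ and $B$.

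It remains to vary $P$ with these fixed. Let $T_n$ be the leading $n\times n$ block of $T(a)$. Pad $\bar\Pi=T_n\Pi T_n^\top$ and $\bar Q=T_nQT_n^\top$ with zeros.

Applying $T(a)$ to a free response $(HA^{t-1}x)_{t\ge1}$ gives $T_nx$ followed by zeros. Hence
$$V(P)=\bar\Pi+\sum_{k\ge1}S^k\bar Q(S^k)^\top+R\,T(a)T(a)^\top.$$
Taking displacements, and viewing $a$ as its coefficient vector, we obtain
$$P=\nabla\bar\Pi+S\bar QS^\top+R\,aa^\top.$$
This linear map of $(\bar\Pi,\bar Q,R)$ is onto. Indeed, $R$ sets entry $(1,n+1)$ because $a_n\ne0$. Then $\bar\Pi$ sets the rest of the first row and column, and $\bar Q$ sets the remaining block. □

### A.2. Proof of Theorem 3

The rows of $T(a)D=PT(a)^{-\top}$ vanish beyond row $n+1$. Every row of $D$ is therefore a combination of the first $n+1$ rows, and those rows suffice in the definition of $U_N$.

We also use the following observation. Suppose the rows of a symmetric $N\times N$ matrix obey a given recurrence of the form (3) for $n+2\le t\le N$. Then the matrix is determined by its leading $(n+1)\times(n+1)$ block. To see this, extend the first $n+1$ rows, transpose, and extend the remaining rows.

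**(a)** Agreement to order $N$ means that the sequences generating $U_N$ obey both models' recurrences on the stated ranges. Thus $\tilde g-g\perp U_N=U_\infty$. It follows that $m$, the $h^j$ and the rows of $D$ obey the $\tilde g$ recurrence on their entire ranges.

The two models share $\mu_0$, $h_1,\dots,h_n$ and $\Omega_{n+1}$. Hence $\tilde m=m$, $\tilde h=h$ and $\tilde D=D$. If $U_N=\mathbb R^n$, then also $\tilde g=g$, and Lemma 1 gives $\tilde\theta=\theta$.

**(b)** Choose $v\perp U_N$ with $v\not\perp U_\infty$. Replace $g$ by $\tilde g=g+\epsilon v$, keeping $\mu_0$, $h_1,\dots,h_n$ and $\Omega_{n+1}$ fixed. The new model tends to $\theta$ as $\epsilon\to0$, so it is regular for small $\epsilon\ne0$.

The original sequences obey the $\tilde g$ recurrence on the ranges defining $U_N$. The two models therefore agree to order $N$. If they were equivalent, both recurrences would hold on the entire ranges, forcing $v\perp U_\infty$.

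**(c)** Wherever (3) holds, $f[t+1]=Gf[t]$. Thus $U_{N+1}=U_N+GU_N$ for $N\ge n+2$, and once this sequence stops growing it stays constant. If $U_{n+2}=0$, it is already constant. Otherwise it can grow at most $n-1$ times. □

### A.3. Proof of Theorem 5

**Part (a)** The pair $(\xi,y)$ is Gaussian and determines the trajectory. Its distribution is fixed by the mean of $y$, the covariance of $y$, and $\operatorname{Cov}(\xi,y_t)$ for $t\ge2$. These are $N(N+3)/2+d(N-1)<p$ polynomials in $\theta$.

Almost every valid $\theta$ is regular, has $\det\Delta\ne0$, and is a point where this polynomial map has maximal rank. By the constant rank theorem, a curve of regular models through $\theta$ has constant image. By Theorem 3(a), no other point of this curve is equivalent to $\theta$.

**Part (b)** Truncate $S$, $T(\cdot)$ and $\Omega$ to size $N\times N$, and truncate $Y^0$ and $m$ to length $N$. Write the policy as $u^j=F_jy+c_j$, where each $F_j$ is strictly lower triangular. Stack these into $F\in\mathbb R^{lN\times N}$ and $c\in\mathbb R^{lN}$, and put
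$$\mathcal H=[\,T(h^1)\ \cdots\ T(h^l)\,],\qquad E=I-\mathcal HF.$$
The matrix $E$ is unit lower triangular, and (1) gives
$$y=E^{-1}(Y^0+\mathcal Hc).\tag{6}$$
The covariance $\Phi_F(\vartheta)=E^{-1}\Omega E^{-\top}$ is polynomial in $F$ and $\vartheta=(g,b,P)$. It does not involve $\mu_0$ or $c$.

Set $r=N-n-1\ge1$. The hypothesis on $N$ is equivalent to
$$nr+\tfrac12r(r-1)\ge n(l+1).\tag{7}$$

*Step 1: for some $F$ and $\vartheta$, the differential of $\Phi_F$ is injective.*

Give each $s\in\{1,\dots,N-1\}$ the *label* in $\{0,\dots,r-1\}$ that is congruent to $n+1-s$ modulo $r$. Since $N-1=n+r$, every $s$ with label $0$ is at most $n+1$.

Put $\pi_s=1$ if $s=1$ or $s$ has label $0$, and put $\pi_s=0$ otherwise. We work at the point
$$g=0,\qquad b=0,\qquad P=\operatorname{diag}(\pi_1,\dots,\pi_{n+1}).$$
Here $\nabla\Omega=P$, and $\Omega$ is diagonal and invertible.

Let $(\alpha,\beta,\dot P)$ be a variation of $(a,b,P)$. By convention, $\alpha_i=\beta_i^j=0$ for $i\notin\{1,\dots,n\}$. Differentiating (2) and $\Phi_F$ gives
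$$\dot\Phi=V(\dot P)+\Lambda+\Lambda^\top,\qquad \Lambda=-T(\alpha)\Omega+\sum_jT(\beta^j)F_j\Omega.$$
The matrix $\Lambda$ is strictly lower triangular.

Put $J_j=\nabla(F_j\Omega)$. The map $F_j\mapsto J_j$ is a bijection of the strictly lower triangular matrices, so we may design $J_j$ in place of $F_j$.

Suppose $\dot\Phi=0$. For $n+2\le t\le N$ and $s<t$, entry $(t,s)$ of $\nabla\dot\Phi$ does not involve $\dot P$. It yields
$$\pi_s\alpha_{t-s}=\sum_j\sum_{\tau>s}\beta^j_{t-\tau}\,J_j(\tau,s).\tag{8}$$

Let $l_0=\min(l,r-1)$, and let $o_s=\sum_{i=1}^{s-1}(r-i)$ for $1\le s\le r-1$. All entries of the $J_j$ are zero except the following.

- For $j\le l_0$, set $J_j(s+1,s)=1$ whenever $s$ has label $j$.
- For $j=l_0+q\le l$ with $q\ge1$, and for $1\le s\le r-1$, set $J_j(\tau,s)=1$ at $\tau=s+1+qn-o_s$, provided $s<\tau\le N$.

We first treat the coordinates $j>l_0$, if there are any. Concatenate their coefficients as
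$$\rho_{(q-1)n+i}=\beta_i^{\,l_0+q}\qquad(1\le i\le n).$$
By (7), this list has length $n(l-r+1)\le r(r-1)/2$. Extend it by zeros.

Consider (8) with $t-s\ge n+2$, which forces $s\le r-1$. Neither $\alpha$ nor any $\beta^j$ with $j\le l_0$ appears, since their indices would exceed $n$. Put $x=o_s+t-s-n-1$. Coordinate $l_0+q$ enters with index
$$t-\tau=x-(q-1)n,$$
which lies in $\{1,\dots,n\}$ for exactly one $q$.

For that $q$ we have $qn\ge x>o_s$, so $s<\tau<t$. The required entry is therefore present whenever $l_0+q\le l$, and the equation reads $\rho_x=0$. As $s$ and $t$ vary, $x$ takes every value from $1$ to $r(r-1)/2$. Hence $\beta^j=0$ for all $j>l_0$.

Next fix $i\in\{1,\dots,n\}$, and let $t$ run through its $r$ values. Then $s=t-i$ runs through $r$ consecutive indices, one of which has label $0$. For that index, (8) gives $\alpha_i=0$. Thus $\alpha=0$.

Likewise, $s=t-i-1\ge1$ runs through all labels. At label $j\in\{1,\dots,l_0\}$, equation (8) gives $\beta_i^j=0$.

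We now have $\Lambda=0$. Hence $V(\dot P)=0$, and so $\dot P=0$.

*Step 2: for almost every $F$ and $\vartheta$, only countably many $\tilde\vartheta$ give the same covariance.*

By Step 1, some maximal minor of the differential is a nonzero polynomial in $(F,\vartheta)$. For almost every $F$, the set $Z$ on which the differential of $\Phi_F$ is not injective is therefore null in $\mathbb R^{p-n}$. Fix such an $F$.

Since $\Phi_F$ is locally Lipschitz, $\Phi_F(Z)$ has zero $(p-n)$-dimensional Hausdorff measure. Off $Z$, the map is an immersion and hence locally bi-Lipschitz. It follows that $\Phi_F^{-1}(\Phi_F(Z))$ is null.

For $\vartheta$ outside this set, $\Phi_F$ is an immersion at every point of the fiber through $\vartheta$. That fiber is discrete, and so it is countable.

*Step 3: for almost every $c$, the mean excludes every false candidate.*

Fix such $F$ and $\vartheta$, with $\det\Delta\ne0$, and fix any $\mu_0$. Let $\tilde\vartheta$ be a point of the fiber with $\tilde{\mathcal H}\ne\mathcal H$. Let $\mathcal M\subset\mathbb R^N$ be the space of sequences that obey the $\tilde g$ recurrence for $t\ge n+1$.

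If some $\tilde\mu_0$ makes the two closed-loop means equal, then (6) gives
$$\tilde EE^{-1}m+(\tilde EE^{-1}\mathcal H-\tilde{\mathcal H})\,c\in\mathcal M.\tag{9}$$
Since $\tilde E=E+(\mathcal H-\tilde{\mathcal H})F$, the matrix multiplying $c$ factors as
$$\tilde EE^{-1}\mathcal H-\tilde{\mathcal H}=(\mathcal H-\tilde{\mathcal H})(I+FE^{-1}\mathcal H).$$
The second factor has inverse $I-F\mathcal H$. The product thus has the same range as $\mathcal H-\tilde{\mathcal H}$.

This range contains $e_N$. Indeed, some $h^j-\tilde h^j$ has its first nonzero coefficient at an index $i\le N-1$. Column $N-i$ of $T(h^j-\tilde h^j)$ is then a nonzero multiple of $e_N$.

On the other hand, $e_N\notin\mathcal M$, because a sequence in $\mathcal M$ whose first $n$ entries vanish is zero. So (9) confines $c$ to a proper affine subspace, or fails for all $c$.

By countability, almost every $c$ avoids all these subspaces. For such $c$, any $\tilde\theta\in\mathbb R^p$ with the same closed-loop mean and covariance has $\tilde{\mathcal H}=\mathcal H$. Then $\tilde E=E$, and (6) shows that the two models agree to order $N$. Theorem 3(a) gives $\tilde\theta=\theta$.

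Finally, consider the triples $(F,c,\theta)$ for which some $\tilde\theta\ne\theta$ has the same closed-loop moments. They form a semialgebraic set, which is therefore measurable. By the above and Fubini's theorem, this set is null. A second use of Fubini's theorem proves (b).

**Part (c)** For $j\le d$, play $u_1^j=\xi_j$ and zero afterwards. On the other $l-d$ coordinates, use a policy from (b) with $r=l-d+1$. This choice satisfies (7) with $l-d$ in place of $l$, and it gives $N=n+l+2-d$. If $d=l$, the policy is the impulse policy and Corollary 4 applies.

The vector $\xi$ is recorded in $u_1$. Given $\xi$, the observations follow (6) for the other $l-d$ coordinates, shifted by
$$\sum_{j\le d}\xi_j\,E^{-1}T(h^j)e_1.$$
By (b), the intercept and the conditional covariance almost always determine every parameter except $b^1,\dots,b^d$. In particular, they determine $E$. The slopes then determine $h_1^j,\dots,h_n^j$ for $j\le d$, and hence the remaining $b^j$.

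For the lower bound, put $k=l+1-d$ and $N=n+k$. Then
$$\tfrac12N(N+3)+d(N-1)-p=\tfrac12k(k+3)+d(k-1)-n-1.$$
Also,
$$\tfrac12k(k+3)+d(k-1)\le\tfrac12(k+d)(k+d+3)=\tfrac12(l+1)(l+4)\le n.$$
Part (a) therefore applies at this length and at all shorter ones. □

### A.4. Proof of Theorem 6

Under a fixed sequence, the observations have covariance $\Omega_N$. Define
$$\bar y(z)=\sum_t\mathrm E[y_t]z^{t-1},\qquad u^j(z)=\sum_tu^j_tz^{t-1},\qquad b^0(z)=a(z)\sum_tm_tz^{t-1}.$$
For fixed $g$, the map $\mu_0\mapsto b^0$ is a bijection onto the polynomials of degree less than $n$. By (1),
$$a\bar y=b^0+\sum_{j=1}^lb^ju^j.$$

Let $\mathcal P_k$ be the space of tuples $(q^0,\dots,q^l)$ with $\deg q^0<k$ and $q^j\in\operatorname{span}(z,\dots,z^k)$ for $j\ge1$. It has dimension $(l+1)k$. In this proof we write $b=(b^0,\dots,b^l)\in\mathcal P_n$. Define
$$\mathcal L(q)=q^0+\sum_{j=1}^lq^ju^j\bmod z^N.$$
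We use two facts about this map.

- If $N<(l+1)k$, then $\mathcal L$ has a nonzero kernel on $\mathcal P_k$ for every action sequence.
- If $N=(l+1)k$ and $u^j=z^{jk-1}$, then $\mathcal L$ is injective on $\mathcal P_k$, because its summands occupy disjoint ranges of degrees.

**Almost Every Model** Take $k=n$. If $N<(l+1)n$, add a small nonzero kernel element to $b$, keeping $g$ and $P$ fixed. This gives an inequivalent valid model with the same trajectory distribution.

If $N=(l+1)n$, then $N\ge n+2$. When $\det\Delta\ne0$, the covariance determines $g$ by (4), and then $P$. Under the injective design, the mean determines $b$.

**Every Model** Take $k=2n$. Use the injective design with $N=2(l+1)n$, and suppose two models give the same distribution. Apply Theorem 3(a) and (c) to these models with $\mu_0$ and $\Gamma$ set to zero. Since $N\ge2n+1$, this gives $\tilde\Omega=\Omega$.

The tuple $q=\tilde ab-a\tilde b$ lies in $\mathcal P_{2n}$, and equality of the means gives $\mathcal L(q)=0$. Hence $q=0$, which says that $\tilde m=m$ and $\tilde h=h$.

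Now let $N<2(l+1)n$, fix any action sequence, and take a nonzero $q\in\mathcal P_{2n}$ with $\mathcal L(q)=0$. Put $a=1$ and $\tilde a=1-z^n/2$. Dividing $q^0$ and each $q^j/z$ by $\tilde a$ gives $b,\tilde b\in\mathcal P_n$ with $q=\tilde ab-\tilde b$.

Set $P=e_1e_1^\top$ and $\tilde P=\tilde a\tilde a^\top$. Both models have $\Omega=I$. They are regular, since $V(P)=I$ and $V(\tilde P)=T(\tilde a)T(\tilde a)^\top\succeq I/4$. Their means agree for $N$ steps because $\mathcal L(q)=0$. They are inequivalent because $q\ne0$. □

### A.5. Proof of Theorem 7

**(a)** The regression estimates are consistent, and $\widehat\theta$ is a continuous function of them near any point with $\det\Delta\ne0$. This proves consistency.

For the bound, we use Theorem II.13 of Davidson and Szarek (2001). For $\nu\ge N$, it states that all singular values of a $\nu\times N$ standard Gaussian matrix lie within $\sqrt N+x$ of $\sqrt\nu$, with probability at least $1-2e^{-x^2/2}$.

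Put $\nu=K-l-1$. The matrix $\nu\widehat\Omega$ is Wishart with scale $\Omega_{n+2}$ and $\nu$ degrees of freedom. Since $\|\nabla X\|\le2\|X\|$, we have $\kappa\ge1/2$, and so $\epsilon\le1$. Thus, with probability at least $1-\gamma$,
$$\|\widehat\Omega-\Omega_{n+2}\|\le(2\epsilon+\epsilon^2)\|\Omega_{n+2}\|\le3\epsilon\|\Omega_{n+2}\|.$$

On this event, the error in $\widehat D$ has norm at most $6\epsilon\|\Omega_{n+2}\|$. The assumption $12\kappa\epsilon\le1$ then gives $\|\widehat\Delta^{-1}\|\le2\|\Delta^{-1}\|$. By (4),
$$\widehat\Delta(\widehat g-g)=[\,\widehat\Delta-\Delta\quad\widehat\delta-\delta\,]\begin{pmatrix}-g\\1\end{pmatrix}.$$
The bracketed matrix is a submatrix of the error in $\widehat D$, and the bound follows.

**(b)** In each case, the proofs above show that, for almost every valid $\theta$, no other point of $\mathbb R^p$ has moments $\psi(\theta)$.

Since $\widehat\psi-\psi(\theta)=O_P(K^{-1/2})$, the true parameter is feasible with probability tending to one. On that event,
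$$\|\widehat\theta\|\le\|\theta\|\qquad\text{and}\qquad\|\psi(\widehat\theta)-\psi(\theta)\|\le2K^{-1/4}.$$
For any $\zeta>0$, the continuous function $\|\psi(\tilde\theta)-\psi(\theta)\|$ is bounded away from zero on the compact set $\{\|\tilde\theta\|\le\|\theta\|,\ \|\tilde\theta-\theta\|\ge\zeta\}$. Hence $\Pr(\|\widehat\theta-\theta\|\ge\zeta)\to0$. □
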